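# Short Proofs of Optimal Geometry and Minority Collapse in Generalized Contrastive Learning with Imbalanced Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Aeron, Brown and Ishwar (2026) characterized the optimal class means in Contrastive Learning (CL) with imbalanced classes by a convex program with a unique, rank-deficient solution. From this they derived a threshold for Minority Collapse (MC). We give simpler proofs of both results, for the same family of losses and any number of negative samples. Collapse within classes is reduced to showing that the class means have unit norm. For MC, we average the minority means into one vector $m$ and expand $\|\mu_1+m\|^2\ge 0$, where $\mu_1$ is the majority mean. This uses no symmetry theorem, rank bound or eigenvalue calculation. With unsupervised negative sampling, it also lowers the threshold and allows unequal minority probabilities. For the InfoNCE loss, it yields the best threshold valid for all numbers of negatives, approximately $0.9002$.

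## 1 Introduction

CL trains a representation map on tuples consisting of an anchor, a positive sample from the anchor's class, and $k$ negative samples. The loss rewards maps that place the anchor near the positive sample and far from the negatives. In Unsupervised CL (UCL), negatives may come from any class. In Supervised CL (SCL), they avoid the anchor's class.

Nguyen, Aeron, Brown and Ishwar (2026), cited below as [NABI], studied this problem for $C$ classes with arbitrary probabilities. Their main result has two parts. The first characterizes the optimal class means and the representations that realize them (their Lemma 1, Theorem 2 and Corollary 3). The second, built on the first, says that a sufficiently dominant class pushes all the others to a single point (their Theorem 4). We prove both parts from first principles.

### 1.1 Related work and contributions

**Reduction to class means:** Bounding a contrastive risk by Jensen's inequality is an established technique (Arora et al., 2019; Graf et al., 2021). Jeong et al. (2026) apply it to long-tailed data. The general family of losses used here is due to Jiang et al. (2024), who treat balanced classes by combining Jensen's inequality with $\|\sum_i\mu_i\|^2\ge0$. Our proof of MC is an imbalanced counterpart of their argument.

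**Convexity and symmetry:** Convex relaxations for imbalanced classes appear in Fang et al. (2021). Behnia and Thrampoulidis (2024) and Vock et al. (2026) prove uniqueness and symmetry of the optimal Gram matrix for the empirical supervised contrastive loss. These results do not cover the general family.

**Minority collapse:** Fang et al. (2021) identified MC, and Hong and Ling (2024) found its sharp threshold for cross-entropy. Yi et al. (2025) study it for the supervised contrastive loss with one majority class. For general CL losses, the only earlier proof we know is that of [NABI]. It uses uniqueness, symmetry, rank deficiency and an eigenvalue case analysis to confine the optimum to a curve of matrices, and then estimates the objective along the curve.

Our contributions are as follows.

1. **The characterization** (Lemma 1, Theorem 1, Corollary 1). The two variance-collapse lemmas of [NABI] (their Lemmas 6 and 7) are replaced by one observation: two iid points cannot stay a fixed positive distance apart. Their Courant–Fischer estimate is replaced by the openness of positive definiteness. The passage to Gram matrices, the idea of lowering off-diagonal entries, and the symmetry argument are theirs, in shortened form.

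2. **Minority collapse** (Lemma 2, Theorem 3). This is the largest simplification. We compare an arbitrary configuration directly with the collapsed one. The proof is independent of the characterization, and it needs neither the spectral analysis, the subdifferential calculus, nor the curve estimate of [NABI] (their Lemmas 8–10).

3. **Two by-products.** When positive pairs are conditionally independent, the collapsed representations minimize the risk over all maps. We show that this can fail otherwise (Remark 1). For differentiable losses, we obtain a necessary and sufficient condition for MC (Corollary 2).

Section 2 describes the model. Sections 3–5 give the lower bound, the optimal class means and their symmetry. Section 6 treats MC, and Section 7 lists open problems. Complete proofs are in Appendix A.

**Notation:** Norms are Euclidean, $\mathbf 0$ and $\mathbf 1$ are the all-zeros and all-ones vectors, and $1(\cdot)$ is an indicator. We write $(a_t)_t$ for the vector $(a_1,\dots,a_k)$.

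## 2 Problem setup and notation

Fix $k\ge1$, $C\ge2$, and positive class probabilities $\lambda_1,\dots,\lambda_C$ that sum to one. For a map $f:\mathcal X\to\mathbb R^d$, let $z=f(x)$, $z^+=f(x^+)$ and $z_t^-=f(x_t^-)$ represent the anchor, the positive sample and the negatives.

**Definition 1 (Generalized CL risk).** Let $\psi:\mathbb R^k\to\mathbb R$ be strictly convex and strictly increasing in each argument. The risk of $f$ is
$$L(f):=\mathbb E\,\psi(T),\qquad T:=\big(z^\top(z_t^--z^+)\big)_t .$$

The InfoNCE loss is the case $\psi(a)=\log(1+\frac1k\sum_t e^{a_t})$. We use the sampling model of [NABI].

**A1: Classes.** Each sample has a label $y(x)\in\{1,\dots,C\}$. The samples of class $i$ have distribution $P_i$.

**A2: Labels in a tuple.** The anchor label $y$ has law $\lambda$. Given $y$, the negative labels $y_1,\dots,y_k$ are iid. Their law is $\lambda$ in UCL, and $\lambda$ conditioned on differing from $y$ in SCL.

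**A3: Samples in a tuple.** Given all the labels, $(x,x^+),x_1^-,\dots,x_k^-$ are independent, with $x_t^-\sim P_{y_t}$. The law of $(x,x^+)$ depends only on $y$ and has both marginals equal to $P_y$. The coupling of $x$ and $x^+$ is arbitrary in UCL and independent in SCL.

**A4: Unconstrained features.** The admissible family $\mathcal F$ consists of all measurable maps into the unit ball of $\mathbb R^d$.

Statements apply to both settings unless one is named. In both,
$$\Pr(y=i,\ y_1=j)>0\qquad\text{whenever } i\ne j. \tag{1}$$

The class means of $f$ are $\mu_i:=\mathbb E[z\mid y=i]$, and $M:=[\mu_1\cdots\mu_C]$. We call $f$ *collapsed* if $f(x)=\mu_{y(x)}$ almost surely. Since
$$\mathbb E\big[\|z-\mu_i\|^2\mid y=i\big]=\mathbb E\big[\|z\|^2\mid y=i\big]-\|\mu_i\|^2\le1-\|\mu_i\|^2, \tag{2}$$
**any map whose class means have unit norm is collapsed.**

## 3 A tight lower bound in terms of class means

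For $A\in\mathbb R^{C\times C}$ and $M\in\mathbb R^{d\times C}$, define
$$S(A):=\mathbb E\,\psi\big((A_{yy_t}-1)_t\big),\qquad G(M):=S(M^\top M).$$
Let $\mathcal M$ be the set of $d\times C$ matrices with unit-norm columns.

**Lemma 1.** Every $f\in\mathcal F$ with class means $M$ satisfies $L(f)\ge G(M)$. Equality holds exactly when $f$ is collapsed and $M\in\mathcal M$.

The proof is in Appendix A.1.

## 4 Characterizing the optimal class means

Let $\mathcal A$ be the set of symmetric positive semidefinite $C\times C$ matrices with unit diagonal.

**Theorem 1 (Optimal class means).** The problem $\min_{A\in\mathcal A}S(A)$ is convex and has a unique solution $A^*$, whose rank $r$ is at most $C-1$.

If $d\ge r$, and in particular if $d\ge C-1$, the minimizers of $G$ over $\mathcal M$ are exactly the matrices with $M^\top M=A^*$. One of them is
$$M^*=\big[\,U_r\Sigma_r^{1/2}\quad 0_{C\times(d-r)}\,\big]^\top,$$
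where $A^*=U_r\Sigma_rU_r^\top$ is a reduced spectral decomposition.

**Corollary 1 (Optimal representations).** Let $d\ge r$, and let $f\in\mathcal F$ have class means $M$.

(i) We have $L(f)=G(M)=S(A^*)$ exactly when $f$ is collapsed and $M^\top M=A^*$.

(ii) If $x$ and $x^+$ are independent given $y$, then $\min_{\mathcal F}L=S(A^*)$, and the minimizers are exactly the maps in (i).

Both statements are proved in Appendix A.2. The idea for (ii) is to raise the diagonal entries of $M^\top M$ to one, which produces a member of $\mathcal A$.

**Remark 1.** Part (i) is Corollary 3 of [NABI], read with $M$ as the mean matrix of $f$. It does not by itself give optimality over $\mathcal F$, because class means can have norm less than one. In fact, (ii) is false for general couplings in UCL.

To see this, take $C=d=2$, $k=1$ and $\lambda_1=\lambda_2=\frac12$. Let $P_i$ be uniform on $\{\pm e_i\}$, and let $x^+=x$. By strict convexity, the identity map has risk
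$$\tfrac14\psi(0)+\tfrac12\psi(-1)+\tfrac14\psi(-2)<\tfrac12\psi(0)+\tfrac12\psi(-2)=S(A^*).$$
The risk of a collapsed map does not depend on the coupling, so by (ii) it is at least $S(A^*)$. Hence no collapsed map is optimal here. This is an instance of the uniformity effect of Wang and Isola (2020).

The non-collapsed map $\pm e_i\mapsto\pm e_1$ has risk exactly $S(A^*)$, so the term $G(M)$ cannot be dropped from (i) either. The global-optimality claims in the abstract and Remark 2 of [NABI] therefore need a hypothesis such as the one in (ii). Their Lemma 1 and Theorems 2–4 are unaffected.

## 5 Equiangular properties

**Theorem 2.** If a permutation $\sigma$ of the classes preserves $\lambda$, then $A^*_{\sigma(i)\sigma(j)}=A^*_{ij}$ for all $i,j$. In particular:

- If $\lambda_i=\lambda_j$, then $A^*_{in}=A^*_{jn}$ for all $n\notin\{i,j\}$.
- The optimal means of any set of equiprobable classes are equiangular.
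- If all classes are equiprobable, then $A^*_{ij}=-1/(C-1)$ for all $i\neq j$.

The proof is in Appendix A.3.

## 6 Minority collapse

Let $C\ge3$, and call classes $2,\dots,C$ the minority classes. In UCL their probabilities are arbitrary. In SCL we assume, as [NABI] do, that they are equal. Set
$$\gamma:=2\ \text{ in UCL},\qquad \gamma:=\gamma_C:=\frac{2(C-1)}{C-2}\ \text{ in SCL}.$$

Call $M\in\mathcal M$ *antipodal* if $\mu_2=\dots=\mu_C=-\mu_1$. We say that *MC holds* if the minimizers of $G$ over $\mathcal M$ are exactly the antipodal matrices.

Let $B$ record which of the labels $y,y_1,\dots,y_k$ equal $1$. It determines two vectors $u,w\in\{0,1\}^k$ with disjoint supports:
$$u_t:=1(\text{exactly one of }y,y_t\text{ equals }1),\qquad w_t:=1(y\ne1,\ y_t\ne1).$$
Every antipodal matrix has objective value $G_0:=\mathbb E\,\psi(-2u)$.

The next lemma reduces an arbitrary configuration to two numbers. The number $s$ measures how far the minority classes have moved toward class 1, and $v$ measures how far they have spread apart.

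**Lemma 2 (Merging the minority classes).** For $M\in\mathcal M$, put $\pi_i:=\lambda_i/(1-\lambda_1)$ for $i\ge2$, and
$$m:=\sum_{i\ge2}\pi_i\mu_i,\qquad s:=1+\mu_1^\top m,\qquad v:=\frac\gamma2\big(1-\|m\|^2\big).$$
Then $s,v\in[0,2]$, and $s=0$ exactly when $M$ is antipodal. Moreover,
$$v\le\gamma s\qquad\text{and}\qquad G(M)\ge\mathbb E\,\psi\big((s-2)u-vw\big). \tag{3}$$

The proof is in Appendix A.4.

The threshold involves two kinds of constants. Let $\Delta$ be any Lipschitz constant of $\psi$ on $[-2,0]^k$. One exists because a finite convex function on $\mathbb R^k$ is Lipschitz on compact sets (Rockafellar, 1970, Theorem 10.4).

For each nonzero $a\in\mathbb R^k_{\ge0}$, let $\delta_a>0$ be any number such that
$$\psi(ta)-\psi(t'a)\ge(t-t')\,\delta_a\qquad\text{for }-2\le t'\le t\le0, \tag{4}$$
and put $\delta_{\mathbf 0}:=0$. The choice $\delta_a=\psi(-2a)-\psi(-3a)$ works, because the chord slopes of a convex function are nondecreasing.

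**Theorem 3 (A threshold for minority collapse).** Let $\mathcal E:=\{u\ne\mathbf 0,\ w=\mathbf 0\}$ and $\bar\delta:=\mathbb E[\delta_u\mid\mathcal E]$. MC holds in every dimension $d\ge1$ whenever
$$\lambda_1\ \ge\ \Big(1+\frac{\bar\delta}{\gamma\sqrt k\,\Delta}\Big)^{-1}. \tag{5}$$
The same is true with $\bar\delta$ replaced by $\delta_*:=\min_{a\in\{0,1\}^k\setminus\{\mathbf 0\}}\delta_a$.

The proof, in Appendix A.5, inserts the constants $\Delta$ and $\delta_u$ into (3).

**Remark 2.** Theorem 3 contains both MC theorems of [NABI]. The event $\mathcal E$ says that either $y=1$ and some $y_t\neq1$, or $y\ne1$ and every $y_t=1$. This is their event $\mathcal E_1$, and on it $u_t=1(y_t\ne y)$, as in their notation. In UCL, (5) is therefore the condition of their Theorem 4, with $\gamma_C$ improved to $2$ and without equal minority probabilities. In SCL, $u=\mathbf 1$ on $\mathcal E$, so $\bar\delta=\delta_{\mathbf 1}$ and (5) is the condition of their Theorem 5.

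Using a tangent plane in (3) gives an exact criterion. It is a first-order optimality test at a rank-one point of $\mathcal A$, of the kind familiar from the max-cut relaxation (Laurent and Poljak, 1995).

**Corollary 2.** If $\psi$ is differentiable, then MC holds whenever
$$\kappa:=\mathbb E\big[\nabla\psi(-2u)^\top(u-\gamma w)\big]\ge0.$$
For $d\ge2$, this condition is also necessary.

**Corollary 3 (InfoNCE).** Let $\psi$ be the InfoNCE loss, and put $\eta:=e^{-2}$.

(i) In SCL, MC holds if $\lambda_1\ge\big(1+\frac{2}{\gamma_C(1+e^2)}\big)^{-1}$.

(ii) In UCL, MC holds for every $k$ if $\lambda_1\ge\tau^*:=1-q^*\approx0.9002$, where $q^*$ is the unique root in $(0,1)$ of
$$\eta(3+\eta)(1-q)=2q\big(2-(1-\eta)q\big). \tag{6}$$
If $\lambda_1<\tau^*$ and $d\ge2$, then MC fails for all sufficiently large $k$.

These corollaries are proved in Appendices A.6 and A.7.

**Remark 3.** Part (i) is Corollary 7 of [NABI]. Part (ii) implies their Corollary 6, whose thresholds lie between $0.9013$ and $0.9292$. Their derivation of that corollary uses the bound $\Pr(\mathrm{Binomial}(k,1-\lambda_1)\ge k/2)\ge\frac12$, which fails for $\lambda_1$ near one. Our proof does not need it.

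## 7 Summary and open problems

Both forms of collapse come from conditional averaging. Conditioning on all the labels replaces samples by their class means. Conditioning only on which labels equal $1$ replaces the minority means by a single vector, and one square then controls the trade-off behind MC.

Three problems are not addressed here: (a) describing the global minimizers in UCL when positive pairs are dependent, (b) finding the optimal geometry when $d<\operatorname{rank}A^*$, and (c) finding MC thresholds when there are several majority classes.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $\rho_i:=\mathbb E[z^\top z^+\mid y=i]\le1$. Jensen's inequality given the labels, followed by monotonicity, gives
$$L(f)\ \ge\ \mathbb E\,\psi\big((\mu_y^\top\mu_{y_t}-\rho_y)_t\big)\ \ge\ G(M). \tag{7}$$
Both steps are equalities for a collapsed map with $M\in\mathcal M$.

Conversely, suppose both are equalities. By (2), it suffices to show that $\|\mu_i\|=1$ for each $i$. The second equality forces $\rho_i=1$. In SCL we have $\rho_i=\|\mu_i\|^2$, so we are done.

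In UCL, $\rho_i=1$ gives $\|z\|=z^\top z^+=1$ almost surely. By strict convexity, the first equality forces $T$ to equal its conditional mean almost surely. Given $y=y_1=i$, the iid unit vectors $z$ and $z_1^-$ thus satisfy $z^\top z_1^-=\|\mu_i\|^2$, that is,
$$\|z-z_1^-\|^2=2-2\|\mu_i\|^2\quad\text{almost surely}.$$
For every $\varepsilon>0$, some ball of diameter $\varepsilon$ has positive mass, and both vectors fall in it with positive probability. The constant on the right must therefore be zero. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** The set $\mathcal A$ is convex and closed, and its matrices have entries in $[-1,1]$, so it is compact. By (1), each off-diagonal entry occurs as an argument of $\psi$ with positive probability. Hence the continuous function $S$ is strictly convex on $\mathcal A$ and strictly increasing in each off-diagonal entry. In particular, it has a unique minimizer $A^*$.

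If $A^*$ were positive definite, slightly lowering $A^*_{12}=A^*_{21}$ would keep it positive definite and reduce $S$. So $r\le C-1$.

For $M\in\mathcal M$ we have $M^\top M\in\mathcal A$. Thus $G(M)\ge S(A^*)$, with equality exactly when $M^\top M=A^*$. The matrix $M^*$ satisfies this equation, and every solution has unit columns because $A^*_{ii}=1$. ∎

**Corollary 1.** Part (i) combines Lemma 1 with Theorem 1.

For (ii), conditional independence gives $\rho_i=\|\mu_i\|^2$. Let
$$\hat A:=M^\top M+\operatorname{diag}\big(1-\|\mu_i\|^2\big)\in\mathcal A.$$
Then
$$\mu_i^\top\mu_j-\rho_i=(\hat A_{ij}-1)+1(i\ne j)\,\big(1-\|\mu_i\|^2\big).$$
The first inequality of (7) now gives $L(f)\ge S(\hat A)\ge S(A^*)$. If $L(f)=S(A^*)$, then (1) and strict monotonicity force every $\|\mu_i\|=1$. So $f$ is collapsed by (2), and $M^\top M=\hat A=A^*$ by uniqueness. Conversely, every such map, for example $x\mapsto\mu^*_{y(x)}$, has risk $S(A^*)$. ∎

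### A.3 Proof of Theorem 2

Applying $\sigma$ to all the labels preserves their joint law. The matrix $(A^*_{\sigma(i)\sigma(j)})_{i,j}$ therefore also minimizes $S$ over $\mathcal A$, and so equals $A^*$. The first two consequences follow by permuting equiprobable classes.

In the balanced case, $A^*=(1-b)I+b\mathbf 1\mathbf 1^\top$ for some $b$. Such a matrix lies in $\mathcal A$ exactly when $-1/(C-1)\le b\le1$, and $S$ is strictly increasing in $b$. ∎

### A.4 Proof of Lemma 2

Since $\|m\|\le1$ and $\gamma\le4$, we have $s,v\in[0,2]$. Also $s=\frac12\sum_{i\ge2}\pi_i\|\mu_1+\mu_i\|^2$, which vanishes exactly when $M$ is antipodal. The bound $v\le\gamma s$ follows from
$$\gamma s-v=\frac\gamma2\big(1+2\mu_1^\top m+\|m\|^2\big)=\frac\gamma2\,\|\mu_1+m\|^2. \tag{8}$$

Given $B$, each minority label has law $\pi$. In UCL this follows from independence, and in SCL from the equal minority probabilities. So the conditional mean of $\mu_y^\top\mu_{y_t}$ is $1$ if $y=y_t=1$, and is $\mu_1^\top m=s-1$ if $u_t=1$.

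Suppose $w_t=1$. In UCL the two labels are conditionally independent, so the conditional mean is $\|m\|^2=1-v$. In SCL they form a uniform pair of distinct minority labels, so it is
$$\frac{(C-1)^2\|m\|^2-(C-1)}{(C-1)(C-2)}=1-v.$$
Altogether,
$$\mathbb E\big[(\mu_y^\top\mu_{y_t}-1)_t\,\big|\,B\big]=(s-2)u-vw. \tag{9}$$
Jensen's inequality given $B$ completes the proof. ∎

### A.5 Proof of Theorem 3

The vectors $(s-2)u-vw$ and $(s-2)u$ lie in $[-2,0]^k$. The Lipschitz bound, (4) and $v\le\gamma s$ give
$$\psi\big((s-2)u-vw\big)\ \ge\ \psi\big((s-2)u\big)-\Delta v\|w\|\ \ge\ \psi(-2u)+s\,\delta_u-s\,\gamma\sqrt k\,\Delta\,1(w\ne\mathbf 0).$$
Taking expectations and using (3), we get
$$G(M)-G_0\ \ge\ s\,\Big[\bar\delta\,\Pr(\mathcal E)-\gamma\sqrt k\,\Delta\,\Pr(w\neq\mathbf 0)\Big]. \tag{10}$$

In UCL,
$$\Pr(\mathcal E)>\lambda_1(1-\lambda_1^k)\qquad\text{and}\qquad\Pr(w\ne\mathbf 0)=(1-\lambda_1)(1-\lambda_1^k).$$
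In SCL, $\Pr(\mathcal E)>\lambda_1$ and $\Pr(w\ne\mathbf 0)\le1-\lambda_1$. The lower bounds count only $y=1$. They are strict because $\mathcal E$ also contains the event $\{y\ne1,\ y_1=\dots=y_k=1\}$.

In both settings, therefore,
$$\frac{\Pr(w\ne\mathbf 0)}{\Pr(\mathcal E)}<\frac{1-\lambda_1}{\lambda_1}\le\frac{\bar\delta}{\gamma\sqrt k\,\Delta},$$
where the last step is (5). The bracket in (10) is thus positive, so $G(M)>G_0$ unless $M$ is antipodal. The final assertion follows from $\bar\delta\ge\delta_*$. ∎

### A.6 Proof of Corollary 2

The vector $g:=\nabla\psi(-2u)$ has nonnegative entries. By (3) and the tangent-plane inequality,
$$G(M)-G_0\ \ge\ \mathbb E\big[g^\top(su-vw)\big]\ \ge\ s\kappa .$$
If $s>0$, the first inequality is strict, since $\psi$ is strictly convex and $\Pr(u\ne\mathbf 0)>0$. So $\kappa\ge0$ implies MC.

For necessity, let $d\ge2$. Since $C\ge3$, there are numbers $c_2,\dots,c_C$ with $\sum_i\pi_ic_i=0$ and $\sum_i\pi_ic_i^2=1$. Take
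$$\mu_1=e_1,\qquad \mu_i=-\cos(\varepsilon c_i)\,e_1+\sin(\varepsilon c_i)\,e_2\quad(i\ge2).$$
As $\varepsilon\to0$, every inner product is within $O(\varepsilon^2)$ of its antipodal value. Also $s=\varepsilon^2/2+O(\varepsilon^4)$ and $\|\mu_1+m\|=O(\varepsilon^2)$, so $v=\gamma s+O(\varepsilon^4)$ by (8).

Expand $\psi$ to first order at $-2u$. Since $g$ is a function of $B$, (9) gives
$$G(M)-G_0=\mathbb E\big[g^\top(su-vw)\big]+o(\varepsilon^2)=\tfrac12\kappa\,\varepsilon^2+o(\varepsilon^2).$$
If $\kappa<0$, this is negative for small $\varepsilon\neq0$. ∎

### A.7 Proof of Corollary 3

(i) For $a\in[-2,0]^k$, put $R:=\sum_te^{a_t}$. Then
$$\|\nabla\psi(a)\|^2=\frac{\sum_te^{2a_t}}{(k+R)^2}\le\frac{R}{4kR}=\frac1{4k},$$
so we may take $\Delta=1/(2\sqrt k)$. Since $\psi(t\mathbf 1)=\log(1+e^t)$, we may take $\bar\delta=\delta_{\mathbf 1}=1/(1+e^2)$. Substituting these values in (5) gives the claim.

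(ii) Put $p:=\lambda_1$, $q:=1-p$, $\xi:=\frac1k\sum_tu_t$ and $D(\xi):=2-(1-\eta)\xi$. The $t$-th entry of $g=\nabla\psi(-2u)$ is $e^{-2u_t}/(kD(\xi))$.

Given $y=1$, we have $w=\mathbf 0$ and $k\xi\sim\mathrm{Binomial}(k,q)$. Given $y\ne1$, we have $w=\mathbf 1-u$ and $k\xi\sim\mathrm{Binomial}(k,p)$. Hence
$$\kappa=p\,\mathbb E\Big[\frac{\eta\xi}{D(\xi)}\,\Big|\,y=1\Big]+q\,\mathbb E\Big[\frac{\eta\xi+2(\xi-1)}{D(\xi)}\,\Big|\,y\ne1\Big].$$

Each of $\xi/D(\xi)$ and $(\xi-1)/D(\xi)$ is a constant plus a positive multiple of $1/D(\xi)$, and so is convex on $[0,1]$. By Jensen's inequality,
$$\kappa\ \ge\ \kappa_\infty:=\frac{\eta pq}{D(q)}+\frac{q(\eta p-2q)}{D(p)}=\frac{q\,\big[\eta(3+\eta)p-2qD(q)\big]}{D(p)D(q)},$$
where we used $D(p)+D(q)=3+\eta$. By the law of large numbers, $\kappa\to\kappa_\infty$ as $k\to\infty$.

The bracket is the left side of (6) minus its right side. It is strictly decreasing in $q\in[0,1]$, positive at $q=0.0997$, and negative at $q=0.0999$. It therefore has a unique root $q^*\approx0.0998$, and $\kappa_\infty\ge0$ exactly when $\lambda_1\ge\tau^*$. Both claims now follow from Corollary 2. ∎
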